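# LIMITS OF PROJECTED MUON IN BATCH BAYESIAN OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Muon-BO maximizes a batch acquisition by taking polar steps and clipping them to the search box. Its regret guarantee assumes that a successful restart is never clipped. We show that this assumption cannot be removed. For every batch size $q\ge2$ and all sufficiently large dimensions, we construct an increasing, nearly linear objective on the unit cube that defeats every step-size schedule, with or without momentum. From all but an exponentially small fraction of starts, no candidate ever rises above half of the objective's range, and under nonsummable steps every candidate falls to at most a fraction $1/q$ of it. Both bounds hold up to an arbitrarily small tolerance, and both constants are optimal. With an RBF surrogate, uniform restarts, and a polylogarithmic initial design and exploration parameter, this example gives linear regret.

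We then determine how much spectral reweighting is compatible with projection when the acquisition is a concave objective summed over candidates. If the weights of the singular modes differ by a factor below $(\sqrt q+1)/(\sqrt q-1)$, every fixed point is globally optimal. Every continuous rule that exceeds this factor at a full-rank gradient has an attracting suboptimal fixed point for some strongly concave objective in high dimension.

## 1 INTRODUCTION

Batch Bayesian optimization (BO) chooses $q$ points of a box $\Omega\subset\mathbb R^d$ in each round. Anonymous (2026) arranges these points as the rows of a matrix $X$ and maximizes the acquisition by projected Muon. This solver replaces the gradient by its polar factor, takes a step, and clips the result to the box. Their Theorem 6.1 bounds an ascent measure that carries a clipping correction. Their Corollary A.11 bounds regret, provided that a restart enters an interior basin and is never clipped. They note that projection can destroy ascent and leave guarantees near the boundary to future work.

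One might expect the structure of batch acquisitions to make clipping harmless. All candidates climb the same objective, so their gradients should agree when that objective is nearly linear. In fact, this agreement causes the failure. The shared direction occupies one singular mode, and polar normalization gives equal weight to the $q-1$ modes that describe small differences between candidates. A single steep coordinate can absorb the shared mode, even after that coordinate has reached its bound. The other coordinates then move according to the differences alone, so one candidate advances and the others retreat.

Our contributions are as follows:

- **An optimal lower bound for the inner solver.** For every $q\ge2$ and large $d$, there is an increasing, nearly linear objective on which projected Muon, from most starts, gains essentially nothing over a uniform random point. Under nonsummable steps it ends at the lowest level that a fixed point can have (Theorem 4.1 and Proposition 4.2).

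- **A sharp threshold for spectral updates.** For a concave objective summed over candidates, reweighting singular modes by a ratio below $\kappa_q=(\sqrt q+1)/(\sqrt q-1)$ gives an explicit optimality certificate (Theorem 5.1). Any continuous rule that exceeds $\kappa_q$ at a full-rank gradient can be trapped (Theorem 5.2).

- **Linear regret.** Both constructions persist for chained batch-UCB with an RBF kernel, after a polylogarithmic initial design and for polylogarithmic exploration parameters. On the first, Muon-BO with exponentially many uniform restarts has nearly the regret of uniform sampling. Projected gradient ascent has, with high probability, no regret after initialization (Theorem 6.1).

## 2 Related Work

**Counterexamples for Muon.** Muon can fail on nonsmooth convex functions (Parshakova et al., 2026), with fixed step sizes (Gonon et al., 2026), and on time-varying linear losses over an interval (Heilman & Mohanty, 2026). The closest result is due to Smirnova & Kravatskiy (2026), who give a $4\times4$ matrix with $\langle G,\operatorname{sign}(\operatorname{Polar}(G))\rangle<0$. They study sign compression, but their matrix also defines a linear objective on which clipped polar steps reach a wrong vertex. That objective assigns a different function to each row. Our examples use one function for all rows and cover every $q\ge2$. Theorem 4.1 also controls the best iterate from a random start, with optimal constants.

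**Scaling and projection.** It is classical that non-diagonal scaling followed by Euclidean projection can have nonstationary fixed points. Two-metric methods repair this by using the active set (Bertsekas, 1982; Gafni & Bertsekas, 1984). Jawanpuria et al. (2026) study spectral rules with bounded weights on unconstrained quadratics. We show that symmetry between candidates makes some non-diagonal scaling safe, and we find the exact amount. The proof borrows balayage from finite potential theory (Choquet & Deny, 1956). The matching example uses cyclic monotonicity (Rockafellar, 1966) and the extremal case of the Kantorovich–Wielandt inequality (Horn & Johnson, 2013).

**Regret with inexact solvers.** Kim et al. (2025) and Anonymous (2026) add solver error to the upper bounds of Srinivas et al. (2010) and Desautels et al. (2014), respectively. We show that, for projected Muon, this error can be linear in the horizon and can be realized as regret.

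## 3 PRELIMINARIES

**Problem setup.** A batch $X\in\Omega^q$ has rows $x_1,\dots,x_q$. For an objective $f$ with maximum $f^\star$ on $\Omega$, write $F(X)=\sum_i f(x_i)$. An acquisition $\alpha\in C^1(\Omega^q)$ is *$\zeta$-accurate for $f$* if
$$\sup_{X\in\Omega^q}\|\nabla\alpha(X)-\nabla F(X)\|_F\le\zeta .$$
The acquisition of interest is chained batch-UCB,
$$\mathcal U_t(X)=\sum_{i=1}^q\big[\mu_t(x_i)+\beta_t^{1/2}\sigma_t(x_i\mid x_{1:i-1})\big].$$
Here $\mu_t$ is the Gaussian-process (GP) posterior mean. The standard deviation is additionally conditioned on noisy observations at the preceding rows. As in Anonymous (2026), $R_N$ is the cumulative regret of the $N=qT$ evaluations that follow the initial design.

**Projected Muon.** If $G=\sum_r s_ru_rv_r^{\mathsf T}$ is a reduced singular value decomposition, then $\operatorname{Polar}(G)=\sum_ru_rv_r^{\mathsf T}$. This matrix maximizes $\langle G,Z\rangle$ over $\|Z\|_2\le1$. We study
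$$X_{k+1}=\Pi_\Omega\big(X_k+\eta_k\operatorname{Polar}(\bar G_k)\big),\tag{1}$$
where $\Pi_\Omega$ clips each coordinate. The steps $\eta_k\ge0$ may be chosen adaptively, and $\bar G_k$ is any convex combination of $\nabla\alpha(X_0),\dots,\nabla\alpha(X_k)$. Taking $\bar G_k=\nabla\alpha(X_k)$ gives the solver of Anonymous (2026). Other choices give the usual momentum variants (Jordan et al., 2024).

**Spectral rules.** A *spectral rule* is a map
$$\Phi(G)=\sum_r\phi_r(s)\,s_ru_rv_r^{\mathsf T}$$
that is continuous on matrices of rank $q$. Its weights $\phi_r(s)>0$ depend only on the vector $s$ of positive singular values and agree at ties. Its *distortion* at $s$ is $\max_r\phi_r(s)/\min_r\phi_r(s)$. The gradient has distortion one, while the polar factor has distortion $s_{\max}/s_{\min}$. The associated solver is
$$X_{k+1}=\Pi_\Omega\big(X_k+\eta_k\Phi(\nabla\alpha(X_k))\big).\tag{2}$$
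A *fixed point* is a batch left unchanged by a step of positive size.

## 4 Muon on a Nearly Linear Objective

The mechanism is already visible when $q=d=2$. On $[0,1]^2$, the function
$$f(y_1,y_2)=12y_1+7y_2-\tfrac12(2y_1+y_2)^2$$
is concave and increasing in both coordinates. Place the candidates at $(1,y)$ and $(1,y')$ with $y>y'$. Then $G=\nabla F$ has determinant $-2(y-y')<0$, so its polar factor is a positive multiple of
$$G-\operatorname{cof}G=\begin{pmatrix}a&b\\ b&-a\end{pmatrix},\qquad a=3-2y+y'>0,\quad b=13-y-2y'>0 .$$
Both first coordinates are clipped, $y$ rises, and $y'$ falls. Thus there are batches arbitrarily close to the optimum from which the second candidate is driven to $(1,0)$. The next theorem makes this behavior typical of a random start.

**Theorem 4.1 (Lower bound for projected Muon).** *Let $q\ge2$, $\varepsilon\in(0,1/10)$, $K=\lceil4/\varepsilon\rceil$ and $d>\max(2K,q)$. Set*
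$$\delta_d=3q^2e^{-d/(800q^4)}+2qKe^{-d/(2K^3)} .$$
*There exist:*

- *a box $\Omega=[0,\omega]\times[0,1]^{d-1}$ with $0<\omega\le1$, which is the unit cube for all $d\ge d_0(q,\varepsilon)$;*
- *a linear function $\ell$ with nonnegative coefficients and range $[0,1]$ on $\Omega$;*
- *a number $\zeta\in(0,\varepsilon/d]$ and a smooth $f$ with $\|f-\ell\|_{C^2}\le\varepsilon$ and $\partial_jf\ge\max(\partial_j\ell,2\zeta)$ for all $j$;*
- *a set $\mathcal G\subset\Omega^q$ of relative volume at least $1-\delta_d$,*

*such that, for every $\zeta$-accurate acquisition, every trajectory of (1) with $X_0\in\mathcal G$ satisfies the following.*

*(i) Every row $x$ of every iterate has $\ell(x)\le\frac12+\varepsilon$.*

*(ii) If $\sum_k\eta_k=\infty$, every row $x$ of every sufficiently late iterate has $\ell(x)\le\frac1q+\varepsilon$.*

These acquisitions are easy to maximize. All their partial derivatives are at least $\zeta$, so projected gradient ascent reaches the global maximizer from every start once its steps sum to $1/\zeta$. Every Muon iterate in the theorem, however, satisfies
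$$\max_{Y\in\Omega^q}\langle\nabla\alpha(X_k),Y-X_k\rangle\ \ge\ q\big(\tfrac12-\varepsilon-\zeta d\big)\ \ge\ q\big(\tfrac12-2\varepsilon\big).$$
Theorem 6.1 of Anonymous (2026) therefore cannot be strengthened to a constrained-stationarity guarantee for any step-size schedule.

The constant $1/2$ in (i) is optimal because a uniform starting point has $\mathbb E\,\ell(x)=1/2$. The constant in (ii) matches the following bound.

**Proposition 4.2 (Floor for fixed points).** *Let $\ell$ be linear with nonnegative coefficients and range $[0,1]$ on a box. Let $X$ be a fixed point of momentum-free projected Muon at which $\nabla\alpha(X)$ has positive entries. Then $\frac1q\sum_i\ell(x_i)\ge\frac1q$.*

## 5 The Threshold for Spectral Updates

Full normalization is an extreme choice, so we ask whether a milder reweighting is safe. For concave objectives, the answer is governed by
$$\kappa_q=\frac{\sqrt q+1}{\sqrt q-1}.$$
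A spectral direction of distortion at most $\kappa$ is a positive multiple of $MG$, where $M$ is symmetric and $I\preceq M\preceq\kappa I$. Our first result covers every such matrix.

**Theorem 5.1 (Certificate below the threshold).** *Let $q\ge2$, let $f\in C^1(\Omega)$ be concave, and let $\alpha$ be $\zeta$-accurate for $f$. Fix $1\le\kappa<\kappa_q$ and set*
$$a_\kappa=\tfrac{\kappa+1}2-\tfrac{\kappa-1}2\sqrt q>0 .$$
*For $X\in\Omega^q$ and symmetric $I\preceq M\preceq\kappa I$, let $D_i$ be the rows of $M\nabla\alpha(X)$, and put $\chi=\max_i\max_{y\in\Omega}\langle D_i,y-x_i\rangle$. Then*
$$\frac1q\sum_{i=1}^q\big(f^\star-f(x_i)\big)\le\frac{\kappa}{a_\kappa^2}\big(\chi+\kappa\zeta\operatorname{diam}\Omega\big).\tag{3}$$
*Moreover, suppose that $X_{k+1}=\Pi_\Omega(X_k+\eta_kM_k\nabla\alpha(X_k))$ with symmetric $I\preceq M_k\preceq\kappa I$ and $\sum_k\eta_k=\infty$. If $X_k$ converges, its limit satisfies (3) with $\chi=0$.*

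A fixed point has $\chi=0$. For $\alpha=F$, every fixed point of a rule with distortion below $\kappa_q$ is therefore a global maximizer. The converse applies to each individual rule.

**Theorem 5.2 (Traps above the threshold).** *Let $q\ge2$, and let $\Phi$ be a spectral rule whose distortion exceeds $\kappa_q$ at some $s\in(0,\infty)^q$. For all sufficiently large $d$, there exist a smooth strongly concave $f$ on $\Omega=[0,1]^d$, a batch $\bar X$, a relatively open neighborhood $\mathcal N\subset\Omega^q$ of $\bar X$, and $\zeta>0$ with the following properties.*

*(i) $\sup_{\mathcal N}F<qf^\star$.*

*(ii) For every $\zeta$-accurate acquisition, every trajectory of (2) that starts in $\mathcal N$ stays in $\mathcal N$. If $\sum_k\eta_k=\infty$, it reaches $\bar X$ in finitely many steps and remains there.*

Theorem 5.2 covers the polar factor, its regularization $(GG^{\mathsf T}+\delta I)^{-1/2}G$, and every power rule $s_r\mapsto s_r^p$ with $0<p<1$. At $q=8$, the main batch size in the experiments of Anonymous (2026), the threshold is about $2.09$.

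The threshold also limits the curvature advantage that motivates Muon-BO. Consider a local quadratic model with negative Hessian $D\mapsto AD$, where $Au_r=a_ru_r$ and $a_r>0$. The exact line-search gain along $\Phi(G)$, divided by the gain along $G$, is
$$\Big(\frac{\sum_r\phi_rs_r^2}{\sum_rs_r^2}\Big)^2\,\frac{\sum_ra_rs_r^2}{\sum_ra_r\phi_r^2s_r^2}\ \le\ \kappa^2$$
when the distortion is at most $\kappa$. Anonymous (2026, Appendix A.3.2) gives a model of this form in which the polar step gains a factor of about $\sqrt q/4$. At a full-rank gradient of such a model, a spectral rule with no concave traps gains at most $\kappa_q^2=1+O(q^{-1/2})$.

## 6 Regret of the Outer Loop

We now pass from a fixed acquisition to the BO loop. Fix a zero-mean GP surrogate with an RBF kernel $k$, arbitrary fixed length scales, and $k(x,x)\le1$. Let $\mathcal H_k$ be its reproducing kernel Hilbert space. Observations have independent Gaussian noise of variance $\sigma_n^2>0$, and the surrogate uses this variance.

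In each round, the solver runs on $\mathcal U_t$ from $R$ fresh independent uniform starts. It may use any number of inner steps and return any iterate that it visits.

**Theorem 6.1 (Linear regret).** *Fix $A>0$. In each case below there is an objective $\tilde f\in\mathcal H_k$, independent of $N$. For all sufficiently large $N=qT$, there is an initial design of size polylogarithmic in $N$ such that the stated conclusion holds whenever $0\le\beta_t\le(\log N)^A$ for all $t$.*

*(i) In the setting of Theorem 4.1, $\tilde f$ is increasing in every coordinate, $|\tilde f-\ell|\le2\varepsilon$, and the solver (1) has*
$$\mathbb E R_N\ \ge\ \big(1-R\delta_d-N^{-1}\big)\big(\tfrac12-5\varepsilon\big)N .$$
*With the same design, projected gradient ascent with one start, steps summing to at least $1/\zeta$, and best-iterate output has $R_N=0$ with probability at least $1-N^{-1}$.*

*(ii) In the setting of Theorem 5.2, $\tilde f$ is strongly concave on $\Omega$, and the solver (2) has*
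$$\mathbb E R_N\ \ge\ c\,\big(\operatorname{vol}(\mathcal N)^R-N^{-1}\big)N$$
*for a constant $c>0$ independent of $N$ and $R$.*

In (i), uniform sampling has expected regret at most $(\frac12+4\varepsilon)N$. Muon-BO is therefore essentially no better as long as $R\ll1/\delta_d$, which allows exponentially many restarts in $d$.

The admissible schedules include the experimental choice $\beta_t\equiv4$. For $A=d+2$, they also include one that satisfies the confidence assumption of Anonymous (2026); see Appendix A.3. With probability at least $1-N^{-1}$, the acquisition gradients in (i) are bounded above and away from zero, so a Polyak–Łojasiewicz inequality holds on all of $\Omega^q$, uniformly over rounds. Even this global inequality cannot replace the interior, unclipped basin required by their Corollary A.11.

## 7 Conclusion and Discussion

Box projection can remove the entire benefit of Muon's inner iterations. For a concave objective summed over candidates, spectral rules acquire suboptimal fixed points once their distortion passes $\kappa_q$.

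These are worst-case results, and they do not contradict the experiments of Anonymous (2026). The dimension $d_0$ is very large, as are the constants and exponent in the size of the initial design. Theorem 5.1 controls fixed points and limits but does not prove convergence. We do not decide the case of distortion exactly $\kappa_q$, or of rules that exceed it only at rank-deficient gradients.

The regret lower bounds do not cover warm starts. They also do not cover directions that use the constraints, such as two-metric steps or spectral trust-region steps solved over the box (Kovalev, 2025). Such directions are natural candidates for retaining the polar advantage near the boundary.

## A PROOFS

We give the proofs in the order of the main text. Throughout, $\mathbf 1\in\mathbb R^q$ is the all-ones vector, $u=\mathbf 1/\sqrt q$, and $J=I-uu^{\mathsf T}$.

### A.1 Proofs for Section 4

#### A.1.1 The polar factor near rank one

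**Lemma A.1.** *Let $w\ne0$, $v=w/\|w\|$ and $C(B)=JB(I-vv^{\mathsf T})$. Let $\mathcal B\subset\mathbb R^{q\times d}$ be a compact set on which $C(B)$ has rank $q-1$. As $\lambda\downarrow0$,*
$$\operatorname{Polar}(\mathbf 1w^{\mathsf T}+\lambda B+E)\ \to\ Q^0(B):=uv^{\mathsf T}+\operatorname{Polar}(C(B)),$$
*uniformly over $B\in\mathcal B$ and $\|E\|_F\le\lambda^2$.*

*Proof.* The map $Q^0$ is continuous on $\mathcal B$, because $\operatorname{Polar}(C)=(CC^{\mathsf T})^{-1/2}C$ with the inverse taken on $u^\perp$. By compactness, it suffices to take $\lambda_k\to0$ and $B_k\to B\in\mathcal B$ such that $Q_k=\operatorname{Polar}(\mathbf 1w^{\mathsf T}+\lambda_kB_k)$ converges to some $Q$, and to show that $Q=Q^0(B)$. Here $B_k$ absorbs $E_k/\lambda_k$.

Since $\|Q^0(B)\|_2=1$, the maximizing property of $Q_k$ gives
$$\lambda_k\langle B_k,\,Q_k-Q^0(B)\rangle\ \ge\ \sqrt q\,\|w\|\,(1-u^{\mathsf T}Q_kv)\ \ge\ 0 .$$
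Hence $u^{\mathsf T}Qv=1$ and $\langle B,Q\rangle\ge\langle B,Q^0(B)\rangle$. As $\|Q\|_2\le1$, the first fact gives $Q=uv^{\mathsf T}+Z$, where $Z=JQ(I-vv^{\mathsf T})$ and $\|Z\|_2\le1$. The second fact becomes $\langle C(B),Z\rangle\ge\|C(B)\|_*$.

This forces $Z^{\mathsf T}u_r=v_r$ for all $q-1$ singular pairs of $C(B)$. Together with $Z^{\mathsf T}u=0$, it gives $Z=\operatorname{Polar}(C(B))$. □

#### A.1.2 Proof of Theorem 4.1

*Step 1 (the objective).* Define, in order, the following constants, which depend only on $q$ and $K$:
$$\rho=\frac1{10q},\quad \tau=\frac{\rho}{2q^2K},\quad b=\frac1\tau\log\frac{8\sqrt q}{\rho},\quad c_0=\frac{\rho^2e^{-b}}8,\quad \xi=\frac{c_0}K,\quad \nu=\frac{c_0\xi^K}3 .$$
Put $n=K\lfloor(d-1)/(2K)\rfloor$ and $m=d-1-n$, so that $d/4\le n\le m\le3n$. Let $\omega=\min\{1,\nu\sqrt n/(2K)\}$, which equals one for large $d$.

We use three kinds of coordinates:

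- One *anchor* coordinate, with range $[0,\omega]$, absorbs the shared singular mode.
- The $m$ *tag* coordinates keep the remaining singular values nearly equal.
- The $n$ *signal* coordinates carry most of the objective. They are split into $K$ equal groups, indexed by $h=1,\dots,K$.

Let $\ell(x)=\langle w,x\rangle$, where $w$ equals $1/(K\omega)$ on the anchor, $0$ on tags, and $(1-1/K)/n$ on signals. Its range is $[0,1]$. The unit vector $v=w/\|w\|$ vanishes on tags, and on signals it satisfies
$$0\le v_j\le K\omega/n\le\nu/\sqrt m .\tag{4}$$

Choose a smooth $\vartheta:[0,1]\to[1,3]$ that equals $1$ on $[0,\frac12-\tau]$ and $3$ on $[\frac12+\tau,1]$. Let $\psi_j=0$ on the anchor, $\psi_j=\vartheta$ on tags, and $\psi_j(y)=\rho\xi^he^{b(y-1)}$ on signal group $h$. For a small $\lambda>0$ chosen in Step 4, set
$$f(y_1,\dots,y_d)=\ell(y)+\lambda\sum_j\int_0^{y_j}\psi_j .$$
Then $\nabla F(X)=\mathbf 1w^{\mathsf T}+\lambda B(X)$, where $B(X)_{ij}=\psi_j(X_{ij})$. We write $B_j$ for column $j$ of a matrix $B$.

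*Step 2 (good starts).* A tag column of $X_0$ is *clear* if it has no entry in $(\frac12-\tau,\frac12+\tau)$. For such a column, put $z_j=B_j(X_0)-2\cdot\mathbf 1\in\{\pm1\}^q$. A clear column is *mixed* if $z_j$ contains both signs. A signal column is *separated* if its largest entry exceeds all the others by at least $\tau$. The row of that entry is its *leader*.

Let $\mathcal G$ be the set of starts that satisfy the following conditions.

(a) Each entry of $\frac1m\sum_{j\text{ clear}}z_jz_j^{\mathsf T}-(1-2\tau)^qI$ has magnitude at most $\rho/q$.

(b) At most a fraction $2^{1-q}+2q\tau+\rho/q$ of the tag columns are not mixed.

(c) Each row has average at most $\frac12+\frac1K$ over each signal group.

(d) For each row $i$ and each signal group, at most a fraction $\frac1q+\frac2K$ of the group's columns are unseparated or led by $i$.

For a uniform start, the columns are independent. The matrix in (a) has mean zero. A tag column fails to be mixed with probability at most $2^{1-q}+2q\tau$. A signal column is unseparated with probability $1-(1-\tau)^q\le1/K$, and it is led by a given row with probability at most $1/q$.

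By Hoeffding's inequality, (a) or (b) fails with probability at most $3q^2e^{-m/(200q^4)}$, and (c) or (d) fails with probability at most $2qKe^{-2n/K^3}$. These sum to at most $\delta_d$.

For $X_0\in\mathcal G$, let $\mathcal B(X_0)$ be the set of matrices $B$ with the following properties, where *mixed*, *separated* and *leader* refer to $X_0$.

- The anchor column is zero.
- Tag columns lie in $[1,3]^q$, and mixed columns equal those of $B(X_0)$.
- Columns in signal group $h$ lie in $[0,\rho\xi^h]^q$. If such a column $j$ is separated with leader $i$, then $B_{ij}\ge\rho\xi^he^{-b}$ and $B_{lj}\le e^{-b\tau}B_{ij}$ for $l\ne i$.

This set is compact and convex, and it contains $B(X_0)$. Only finitely many such sets occur as $X_0$ ranges over $\mathcal G$.

*Step 3 (whitening preserves signs).* Fix $B\in\mathcal B(X_0)$ and $C=C(B)$. Writing $\mathcal S$ for the signal coordinates,
$$CC^{\mathsf T}=\sum_{j\text{ tag}}JB_jB_j^{\mathsf T}J+JB_{\mathcal S}(I-v_{\mathcal S}v_{\mathcal S}^{\mathsf T})B_{\mathcal S}^{\mathsf T}J .$$
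We divide by $m$ and bound three positive semidefinite contributions on $u^\perp$.

- The mixed columns contribute $J(\frac1m\sum_{\text{clear}}z_jz_j^{\mathsf T})J$, since $J$ annihilates constant vectors. By (a), its spectrum lies in $[1-2\rho,1+\rho]$.
- Every other tag column has $\|JB_j\|^2\le q$. By (b), these contribute at most $q2^{1-q}+2\rho$ in norm.
- The signal term has norm at most $q\rho^2\le\rho$.

Since $q^2\le\frac98\,2^q$ for all integers $q\ge2$, the spectrum of $CC^{\mathsf T}/m$ on $u^\perp$ lies in
$$[a_-,a_+]=\Big[1-2\rho,\ 1+4\rho+\frac9{4q}\Big].$$
In particular, $C$ has rank $q-1$.

Let $L=(CC^{\mathsf T}/m)^{-1/2}$ on $u^\perp$, with $Lu=0$. Then $\|L\|_2\le2$. With $\bar a=(a_-^{-1/2}+a_+^{-1/2})/2\ge\frac12$, we can write $L=\bar a(J+\Delta)$, where
$$\|\Delta\|_2\le\frac{\sqrt{a_+}-\sqrt{a_-}}{\sqrt{a_+}+\sqrt{a_-}}\le\frac{a_+-a_-}{4a_-}\le\frac{2.85}{3.6\,q}\le\frac4{5q}.$$

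Let $S$ be a nonempty proper set of rows. Put $y=J\mathbf 1_S$ and $r=\min(|S|,q-|S|)$. Then $|y_i|\ge r/q$ for all $i$, and $0.7\le\|y\|=\sqrt{r(q-r)/q}\le r$. Thus $|y_i|-|(\Delta y)_i|\ge\|y\|/(5q)$. Since $L\mathbf 1_S=\bar a(y+\Delta y)$, we obtain
$$(L\mathbf 1_S)_i\ge\rho/2\quad(i\in S),\qquad (L\mathbf 1_S)_i\le-\rho/2\quad(i\notin S).\tag{5}$$

*Step 4 (the polar step).* For every tag or signal column,
$$\sqrt m\,Q^0(B)_j=LB_j+\sqrt m\,v_ju-v_jLBv .$$
By (4), the second term has norm at most $\nu$. Only signal columns contribute to $Bv$, so the third term has norm at most $2\sqrt q\rho\nu^2\le\nu$.

Apply Lemma A.1 to the finite union of the sets $\mathcal B(X_0)$. For all sufficiently small $\lambda$ and all $\|E\|_F\le\lambda^2$, the matrix $Q=\operatorname{Polar}(\mathbf 1w^{\mathsf T}+\lambda B+E)$ satisfies
$$\|\sqrt m\,Q_j-LB_j\|\le3\nu=c_0\xi^K\tag{6}$$
on every tag and signal column. Set $\zeta=\lambda^2$. Decreasing $\lambda$ if necessary gives the bounds on $\zeta$, $f-\ell$ and $\partial_jf$ stated in the theorem.

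Equations (5) and (6) have three consequences.

1. On a mixed tag column, $LB_j=2L\mathbf 1_S$, where $S$ is the set of rows that start above $\frac12$. Hence $Q_j$ is positive on $S$ and negative elsewhere.
2. On a separated column of group $h$ with leader $i$, we have $B_j=B_{ij}(e_i+e')$ with $\|e'\|\le\rho/8$. So $LB_j$ is positive at $i$ and negative elsewhere, with magnitudes at least $B_{ij}\rho/4\ge2c_0\xi^h$. Hence $\sqrt m\,Q_j$ has the same signs, with magnitudes at least $c_0\xi^h$.
3. On every column of group $h$, we have $\sqrt m\,\|Q_j\|\le(2\sqrt q\rho+c_0)\xi^h\le\xi^h$.

*Step 5 (invariance).* Suppose that $B(X_0),\dots,B(X_k)$ lie in $\mathcal B(X_0)$. By convexity and $\zeta$-accuracy, $\bar G_k$ has the form treated in Step 4. Entries of mixed columns therefore move away from $\frac12$. In separated columns, leaders move up and all other entries move down. Clipping can shorten these moves but cannot reverse them. Hence $B(X_{k+1})\in\mathcal B(X_0)$, and the three consequences hold at every step.

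*Step 6 (values).* Fix a row and an iterate $k$, and let $t=m^{-1/2}\sum_{l<k}\eta_l$. Call group $h$ *finished* if $c_0\xi^ht\ge1$. In a finished group, all non-leading entries of separated columns are zero. By (d), the row's average over that group is at most $\frac1q+\frac2K$.

If $h$ is the first unfinished group, then $\xi^{h+1}t<\xi/c_0=1/K$. Entries in all later groups have therefore moved by at most $1/K$. By (c), the row's averages over those groups are at most $\frac12+\frac2K$.

Thus all groups but at most one have average at most $\frac12+\frac2K$. The exceptional group and the anchor each contribute at most $1/K$ to $\ell$. This gives $\ell(x)\le\frac12+\frac4K$, which proves (i). If $\sum_k\eta_k=\infty$, all groups eventually finish. Then $\ell(x)\le\frac1q+\frac3K$, which proves (ii). □

#### A.1.3 Proof of Proposition 4.2

Let $G=\nabla\alpha(X)$ and $Q=\operatorname{Polar}(G)$. Every column of $G$ is nonzero, so $\sum_iG_{ij}Q_{ij}=\sum_rs_r(v_r)_j^2>0$ for each $j$. Since $G$ has positive entries, each column of $Q$ has a positive entry. At a fixed point, the corresponding entry of $X$ lies at its upper bound. Measuring all coordinates from their lower bounds and summing with the coefficients of $\ell$ gives $\sum_i\ell(x_i)\ge1$. □

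### A.2 Proofs for Section 5

#### A.2.1 Proof of Theorem 5.1

*Step 1 (principal submatrices).* Let $P=M^{-1}$. Every principal submatrix $P_S$ has spectrum in $[1/\kappa,1]$, so $\|P_S^{-1}-\frac{\kappa+1}2I\|_2\le\frac{\kappa-1}2$. Consequently,
$$(P_S^{-1}\mathbf 1)_j\ge a_\kappa\qquad\text{for all }j\in S.\tag{7}$$

*Step 2 (balayage).* Fix $j$. Minimize $(e_j-z)^{\mathsf T}P(e_j-z)$ over $z\ge0$ with $z_j=0$, and put $l=e_j-z$. The optimality conditions give $(Pl)_i\le0$ for $i\ne j$, with equality when $z_i>0$. Hence $(Pl)_j=l^{\mathsf T}Pl>0$.

Rescale $l$ so that $(Pl)_j=1$. On its support $S$ we then have $P_Sl_S=e_j$, so (7) gives $\mathbf 1^{\mathsf T}l\ge a_\kappa$.

Let $L$ have these $q$ vectors as its columns. Its off-diagonal entries are nonpositive and its column sums are positive. It is therefore strictly column diagonally dominant, and a Neumann series shows that $L^{-1}$ is entrywise nonnegative. Define
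$$c=L^{-1}M\mathbf 1,\qquad W=L\operatorname{diag}(c).$$
By (7), $M\mathbf 1\ge0$, and so $c\ge0$. Both $W$ and $PW$ have nonpositive off-diagonal entries, and
$$W\mathbf 1=M\mathbf 1\ge0,\qquad PW\mathbf 1=\mathbf 1,\qquad (PW)_{jj}=c_j .$$
It follows that $c_j\ge1$, and hence
$$(\mathbf 1^{\mathsf T}W)_j\ge a_\kappa c_j\ge a_\kappa,\qquad a_\kappa\sum_jc_j\le\mathbf 1^{\mathsf T}M\mathbf 1\le\kappa q .\tag{8}$$

*Step 3 (two bounds on one inner product).* Translate the box so that a maximizer of $f$ is at the origin. Let $G=\nabla F(X)$ and $r_i=f^\star-f(x_i)\ge0$. Row $i$ of $-WX$ is
$$(W\mathbf 1)_i\,(0-x_i)+\sum_{j\ne i}|W_{ij}|\,(x_j-x_i).\tag{9}$$
Concavity gives $\langle\nabla f(x_i),y-x_i\rangle\ge f(y)-f(x_i)$. Applying this to each term of (9) and using (8),
$$\langle G,-WX\rangle\ge\mathbf 1^{\mathsf T}Wr\ge a_\kappa\sum_jr_j .$$

The decomposition (9) also holds with $PW$ in place of $W$. Its coefficients are then nonnegative and sum to $c_i$. By $\zeta$-accuracy, row $i$ of $MG$ has inner product at most $\chi'=\chi+\kappa\zeta\operatorname{diam}\Omega$ with $y-x_i$, for every $y\in\Omega$. Therefore
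$$\langle G,-WX\rangle=\langle MG,-PWX\rangle\le\chi'\sum_ic_i\le\frac{\kappa q}{a_\kappa}\chi' .$$
Combining the two bounds proves (3).

*Step 4 (limits).* Suppose that $X_k\to\bar X$. For large $k$, every bound that is active at $X_{k+1}$ is also active at $\bar X$. Hence
$$\eta_kM_k\nabla\alpha(X_k)-(X_{k+1}-X_k)$$
lies in the normal cone of $\Omega^q$ at $\bar X$. Sum these vectors, divide by the sum of the steps, and pass to a subsequence along which the weighted averages of $M_k$ converge to some $\bar M$. Then $I\preceq\bar M\preceq\kappa I$, and $\bar M\nabla\alpha(\bar X)$ lies in that closed convex cone. This means that $\chi=0$ for the pair $(\bar X,\bar M)$. □

#### A.2.2 Proof of Theorem 5.2

Let $\kappa>\kappa_q$ be the distortion at $s$. Multiplying $\Phi$ by a positive constant only rescales the steps, so assume that the numbers $1/\phi_r(s)$ range from $1$ to $\kappa$.

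*Step 1 (left singular vectors).* Put $z=\mathbf 1-e_1$. Choose an orthogonal $U$ such that $P=U\operatorname{diag}(1/\phi_r(s))U^{\mathsf T}$ leaves $\operatorname{span}(e_1,z)$ invariant and acts there, in the basis $(e_1,z/\sqrt{q-1})$, as
$$\frac1{\kappa+1}\begin{pmatrix}\kappa^2+1&\sqrt\kappa(\kappa-1)\\ \sqrt\kappa(\kappa-1)&2\kappa\end{pmatrix}.$$
This is possible because the displayed matrix has eigenvalues $\kappa$ and $1$. For $i>1$, the inequality $(Pz)_1>(Pz)_i$ reads $\sqrt{q-1}\,(\kappa-1)>2\sqrt\kappa$, which is equivalent to $\kappa>\kappa_q$.

The vector $(P_{i1})_{i>1}$ is nonzero. Conjugate $P$ by a small rotation that fixes $e_1$, and relabel rows $2,\dots,q$, updating $U$ accordingly. In this way we can also arrange $P_{21}>\dots>P_{q1}$ while keeping the preceding strict inequalities.

For a small $t>0$, define
$$z^{(1)}=z-te_1,\qquad z^{(j)}=e_1+t(\mathbf 1-2e_j)\quad(2\le j<q),\qquad p^{(j)}=Pz^{(j)} .$$
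Then $z^{(j)}$ is negative in row $j$ and positive elsewhere, and
$$p^{(j)}_j>p^{(j)}_i\qquad\text{for all }i>j.\tag{10}$$

The smallest index $j$ moved by a non-identity permutation $\pi$ satisfies $\pi(j)>j$. By (10), we can therefore fix $\Gamma$ so large that
$$\sum_{j<q}\Gamma^{q-j}\big(p^{(j)}_j-p^{(j)}_{\pi(j)}\big)>2q\|s\|_2\qquad\text{for all }\pi\ne\mathrm{id}.\tag{11}$$

*Step 2 (the gradient and the batch).* Split $d-q$ columns into $q-1$ nearly equal groups of sizes $n_j$. Let $G'$ have $n_j$ columns equal to $\Gamma^{q-j}p^{(j)}/n_j$ for each $j$. Then $G'G'^{\mathsf T}\to0$ as $d\to\infty$. For large $d$, the matrix
$$H=\big(U\operatorname{diag}(s)^2U^{\mathsf T}-G'G'^{\mathsf T}\big)^{1/2}O$$
is thus well defined and invertible for every orthogonal $O$. Choose $O$ so that $P^{-1}H$ has no zero entry, as holds almost surely for a Haar-distributed $O$.

The matrix $G=[H,\ G']$ has singular values $s$ and left singular vectors $U$. Hence $\Phi(G)=P^{-1}G$, and this matrix has no zero entry. Set $\bar X_{ij}=1$ where $\Phi(G)_{ij}>0$, and $\bar X_{ij}=0$ elsewhere. On group $j$, row $j$ of $\bar X$ is zero and all other rows are one.

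Let $g_i$ and $\bar x_i$ be the rows of $G$ and $\bar X$. In the sum $\sum_i\langle g_{\pi(i)}-g_i,\bar x_i\rangle$, the columns of $G'$ contribute the left side of (11). The columns of $H$ contribute at most $2q\|H\|_F\le2q\|s\|_2$ in magnitude. Therefore
$$\sum_i\langle g_{\pi(i)}-g_i,\bar x_i\rangle>0\qquad\text{for all }\pi\ne\mathrm{id}.\tag{12}$$
Taking $\pi$ to be a transposition shows that the rows of $\bar X$ are distinct.

*Step 3 (concave interpolation).* Give the directed edge $i\to j$ the length $\langle g_i,\bar x_j-\bar x_i\rangle$. By (12), every simple cycle has positive length. This remains true after subtracting a small $\tau>0$ from each edge. The shortest-path distances $f_j$ from vertex $1$ then satisfy
$$f_j\le f_i+\langle g_i,\bar x_j-\bar x_i\rangle-\tau\qquad(i\ne j).$$
The function
$$x\mapsto\min_i\Big\{f_i+\langle g_i,x-\bar x_i\rangle-\frac\tau{2d}\|x-\bar x_i\|^2\Big\}$$
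is strongly concave on $\mathbb R^d$ and coincides with its $i$th piece near $\bar x_i$. Convolving it with an even mollifier of sufficiently small support gives a smooth strongly concave $f$ with $\nabla F(\bar X)=G$. The maximizer of $f$ on $\Omega$ is unique and the rows of $\bar X$ are distinct, so $F(\bar X)<qf^\star$.

*Step 4 (attraction).* Let $\mathcal N=\{X\in\Omega^q:\max_{ij}|X_{ij}-\bar X_{ij}|<r\}$. For small $r$, property (i) holds by continuity. For small $r$ and $\zeta$, the entries of $\Phi(\nabla\alpha(X))$ on $\mathcal N$ have the signs of $\Phi(G)$ and are bounded away from zero. Each coordinate therefore moves toward its value in $\bar X$ at a speed bounded below, and clipping stops it there. This proves (ii). □

### A.3 Proofs for Section 6

#### A.3.1 Accuracy of chained batch-UCB

We use two published results.

First, for the RBF kernel on a fixed box, the maximal information gain of $N$ observations is $\gamma_N=O((\log N)^{d+1})$ (Srinivas et al., 2010, Theorem 5).

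Second, let $\varphi_l=k(y_l,\cdot)$ be the features of the adaptively chosen locations observed before round $t$. Let $\epsilon_l$ be their noise variables and $K_t$ their kernel matrix, and put $V_t=\sigma_n^2I+\sum_l\varphi_l\otimes\varphi_l$. With probability at least $1-\delta$, simultaneously for all $t$,
$$\Big\|\sum_l\epsilon_l\varphi_l\Big\|_{V_t^{-1}}^2\le\sigma_n^2\big[\log\det(I+\sigma_n^{-2}K_t)+2\log(1/\delta)\big]\tag{13}$$
(Abbasi-Yadkori, 2012; Whitehouse et al., 2023).

**Lemma A.2.** *Fix $\tilde f\in\mathcal H_k$, $\zeta'>0$ and $A>0$. For all sufficiently large $N$, there is an initial design of size polylogarithmic in $N$ with the following property. For any non-anticipating choice of batches and any $0\le\beta_t\le(\log N)^A$, with probability at least $1-N^{-1}$, every $\mathcal U_t$ with $t\le T$ is $\zeta'$-accurate for $\tilde f$.*

*Proof.* Implied constants below may depend on everything except $N$. Let $Z$ denote the surrogate process.

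*Step 1 (the design).* Put $r=\lceil(\log N)^{A+d+1}\rceil$. Divide each side of $\Omega$ into $r$ equal parts, and observe each grid node $r^4$ times. This takes $n_{\rm init}=(r+1)^dr^4$ evaluations.

Estimate $\partial_jZ(x)$ by the difference quotient of the averaged observations at two adjacent nodes of the cell containing $x$. The process has mean-square second derivatives of bounded variance, so the discretization error has standard deviation $O(1/r)$. The noise contributes $O(r\cdot r^{-2})$.

The posterior variance is at most the mean squared error of this linear estimator, and it decreases as locations are added. Hence the posterior standard deviation of $\partial_jZ(x)$ is at most some $\varsigma=O(1/r)$, uniformly in $x$, $j$ and $t$.

*Step 2 (the mean).* We have $\mu_t-\tilde f=V_t^{-1}(\sum_l\epsilon_l\varphi_l-\sigma_n^2\tilde f)$. On the event (13) with $\delta=1/N$,
$$\|\mu_t-\tilde f\|_{V_t}\le\sigma_n\theta^{1/2},\qquad \theta^{1/2}:=\|\tilde f\|_k+\sqrt{2\gamma_{n_{\rm init}+N}+2\log N}.$$
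The posterior standard deviation of a bounded functional $\langle g,\cdot\rangle_k$ is $\sigma_n\|g\|_{V_t^{-1}}$. Apply Cauchy–Schwarz with $g$ representing a partial derivative at $x$. This gives
$$|\partial_j\mu_t(x)-\partial_j\tilde f(x)|\le\theta^{1/2}\varsigma .$$

*Step 3 (the bonus).* The chained variance $v_i=\sigma_t^2(x_i\mid x_{1:i-1})$ lies in $(0,1]$ and satisfies
$$v_i=\min_{b\in\mathbb R^{i-1}}\Big\{\operatorname{Var}_t\Big(Z(x_i)-\sum_{l<i}b_lZ(x_l)\Big)+\sigma_n^2\|b\|^2\Big\}.$$
Write the optimal residual as $Y=\sum_lc_lZ(x_l)$, where $c_i=1$, $c_l=-b_l$ for $l<i$, and $c_l=0$ for $l>i$. Then $\operatorname{Var}_tY\le v_i$ and $|c_l|\le\max(1,\sigma_n^{-1})$.

The minimizer is unique and smooth in $X$, so
$$\frac{\partial v_i}{\partial X_{lj}}=2c_l\operatorname{Cov}_t\big(Y,\partial_jZ(x_l)\big).$$
By Cauchy–Schwarz, $|\partial\sqrt{v_i}/\partial X_{lj}|\le\max(1,\sigma_n^{-1})\,\varsigma$.

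Steps 2 and 3 bound the total gradient error by $O\big((\theta^{1/2}+(\log N)^{A/2})/r\big)$. This tends to zero because $\theta=O((\log N)^{d+1})$. □

Applying Step 2 to point evaluation also gives $|\mu_t-\tilde f|\le\theta^{1/2}\sigma_t$. Each pending observation reduces a posterior variance by a factor of at most $1+\sigma_n^{-2}$. Hence $\beta_t=(1+\sigma_n^{-2})^{q-1}\theta$ satisfies Assumption 1 of Anonymous (2026), and it is at most $(\log N)^{d+2}$ for large $N$.

#### A.3.2 Proof of Theorem 6.1

Let $\Lambda$ be the diagonal matrix of squared length scales. Expanding the factor $\exp(x^{\mathsf T}\Lambda^{-1}x')$ of the kernel in a power series shows that $\mathcal H_k$ contains $p(x)\exp(-x^{\mathsf T}\Lambda^{-1}x/2)$ for every polynomial $p$. Hence $\mathcal H_k$ is dense in $C^2(\Omega)$.

Take $f$ and $\zeta$ from Theorem 4.1 or Theorem 5.2. Choose $\tilde f\in\mathcal H_k$ close to $f$ in $C^2$, so that in particular $\sup\|\nabla\tilde f-\nabla f\|\le\zeta/(2\sqrt q)$. Lemma A.2 with $\zeta'=\zeta/2$ gives an event $\mathcal E$ of probability at least $1-N^{-1}$ on which every $\mathcal U_t$ is $\zeta$-accurate for $f$.

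*Case (i).* We may also require $|\tilde f-f|\le\varepsilon$. Then $|\tilde f-\ell|\le2\varepsilon$, and all partial derivatives of $\tilde f$ are positive.

Fix a round. With probability at least $1-R\delta_d-N^{-1}$, the event $\mathcal E$ holds and all $R$ starts lie in $\mathcal G$. By Theorem 4.1(i), every evaluated point of that round then has $\tilde f(x)\le\frac12+3\varepsilon$, while $\max\tilde f\ge1-2\varepsilon$. Instantaneous regret is nonnegative, so summing expectations over rounds gives the lower bound.

On $\mathcal E$, every partial derivative of $\mathcal U_t$ is at least $\zeta$. Projected gradient ascent therefore reaches the batch whose rows all equal the upper corner of $\Omega$. This batch is the unique maximizer of $\mathcal U_t$, and the corner maximizes $\tilde f$. Hence $R_N=0$.

*Case (ii).* Choose the approximation close enough that $\tilde f$ is strongly concave on $\Omega$ and every batch in $\mathcal N$ has average regret at least some $c>0$. This is possible by Theorem 5.2(i).

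In each round, with probability at least $\operatorname{vol}(\mathcal N)^R-N^{-1}$, the event $\mathcal E$ holds and all starts lie in $\mathcal N$. By Theorem 5.2(ii), the evaluated batch then lies in $\mathcal N$. Summing over rounds completes the proof. □
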